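# Local optimization in the pooling problem is as hard as global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The pooling problem asks for a cheapest flow in a three-layer network where streams of different quality are blended and the terminals impose quality bounds. The known hardness results concern global optima, whereas large instances are usually treated by local methods such as successive linear programming (SLP). It is proved here that every instance can be transformed in polynomial time into an instance in which every locally optimal flow is globally optimal. The new instance has more nodes but the same quality parameters, and a linear map takes its optimal flows onto those of the original. Locating a local optimum to a given accuracy is therefore polynomially equivalent to locating a global one. The task is strongly NP-hard with one quality parameter (and many pools), and with two pools (and many quality parameters). With one pool, it belongs to PLS. For the standard formulation in flows and bounded pool qualities, it is further proved that SLP need not have any fixpoint, that deciding whether it has one is strongly NP-hard, and that finding an approximate fixpoint, with the tolerance written in binary, is CLS-complete. These three results hold already with one quality parameter.

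**Keywords** Pooling problem · Local optimum · Successive linear programming · Computational complexity · Polynomial reduction

## 1 Introduction

In refineries, feed mills and water networks, raw materials are often mixed in shared tanks before they are mixed again into products. Every stream that leaves a tank has the same composition, and every product must meet bounds on its composition. Minimizing cost under these rules is known as the *pooling problem*.

Local methods have accompanied the problem from the start. Haverly [15] studied procedures that linearize the blending equations, solve the resulting linear program (LP), and repeat. He observed that the outcome depends on the starting point. Such *successive linear programming* (SLP) became an industrial standard [3], and it remains competitive [11]. This experience suggests a simple explanation of why pooling is difficult: a local optimum is easy to find, but there are many of them.

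The complexity theory of the problem has dealt with global optima. Alfaki and Haugland [2] proved strong NP-hardness with one pool. Haugland [13] proved it with one quality parameter, and also under degree bounds. Dey and Gupte [7] gave an approximation algorithm and a nearly matching hardness result. Polynomially solvable cases are found in [5,13,14]. None of these results tells whether the more modest goal of the local methods can be reached in polynomial time.

More is known for quadratic programs. Testing local optimality is coNP-hard [18], and Ahmadi and Zhang [1] proved that finding a point near a local minimizer over a polytope is NP-hard. Fearnley et al. [9] proved that finding a Karush–Kuhn–Tucker (KKT) point over a box is complete for the class CLS of [6], which equals PPAD ∩ PLS [8]. These theorems do not transfer directly, because a pooling instance cannot force any flow to be sent. Equations must be encouraged through the costs, and a penalty that preserves the global optima may create new local ones. At the zero flow, local and global optimality coincide, and Xiang et al. [20] recently showed that they can be tested in polynomial time.

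The present work shows that the simple explanation fails in the worst case. Its contributions are the following.

1. Every instance is equivalent to one of polynomial size, with the same quality parameters, in which all locally optimal flows are globally optimal (Theorem 1). Hence local and global optimization are polynomially equivalent for each number of quality parameters.
2. With unrestricted quality parameters, local optimization is in PLS for one pool and strongly NP-hard for two (Theorems 2 and 3).
3. With one quality parameter, local optimization is strongly NP-hard. In the standard formulation with bounded pool qualities, so is the question whether SLP has a fixpoint at all (Theorem 4).
4. In the same formulation, finding an approximate fixpoint with the tolerance given in binary is CLS-complete, even with one quality parameter (Theorem 5).

The main tool is a network that adds a convex piecewise linear term to the cost. It needs no new quality parameter and creates no local optima or fixpoints of its own.

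Several ingredients have earlier sources. Encoding linear relations by proportional flows goes back to Itai [16]. Homogeneity is used to control local minimizers in [1,18]. That an unused copy of a homogeneous model can certify global optimality is known from factorization problems and neural networks [12]. The failure of the KKT conditions under complementarity constraints is classical [19]. The restrictive and tolerant terminals below are taken from [13], and the encoding of independent sets from [2].

Section 2 contains the definitions and the main tool. The general transformation is given in Sect. 3. Networks with one or two pools are treated in Sect. 4, and instances with one quality parameter in Sect. 5. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Definitions

The notation follows [13]. An instance $I$ has a digraph $D=(S,P,T,A)$ with *sources* $S$, *pools* $P$, *terminals* $T$ and arcs $A\subseteq(S\times P)\cup(P\times T)$, and a non-empty set $K$ of *quality parameters*. Its data are arc costs $c_{ij}$, node capacities $b_v>0$, source qualities $q_s^k$ and upper quality bounds $u_t^k$, all rational. The neighbors of pool $p$ are $S_p\neq\emptyset$ and $T_p$, and those of terminal $t$ are $P_t$.

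For $x\in\mathbb R_+^A$, let $f_v(x)$ be the flow through node $v$. The polytope $F(D,b)$ consists of all $x\in\mathbb R_+^A$ that conserve flow at the pools and satisfy $f_v(x)\le b_v$ at all nodes. Write $a^+=\max\{a,0\}$, $a^-=\max\{-a,0\}$ and $C=\sum_{(i,j)\in A}|c_{ij}|b_i$.

The *P-formulation* minimizes $c^\top x$ over $x\in F(D,b)$ and pool qualities $w$, subject to

$$\sum_{s\in S_p}q_s^kx_{sp}-w_p^k\sum_{t\in T_p}x_{pt}=0\qquad p\in P,\ k\in K,\tag{1}$$

$$\sum_{p\in P_t}(w_p^k-u_t^k)x_{pt}\le0\qquad t\in T,\ k\in K,\tag{2}$$

$$\min_{s\in S_p}q_s^k\le w_p^k\le\max_{s\in S_p}q_s^k\qquad p\in P,\ k\in K.\tag{3}$$

A solution $(x,w)$ of these constraints is a *feasible point*, and $x$ is a *feasible flow*. The bounds (3) exclude no flow. The feasible flows form a compact set containing $0$, so a global optimum exists.

A feasible flow is a *local optimum* if no feasible flow in some neighborhood of it is cheaper. This notion refers to flows only, since the quality of an empty pool has no physical meaning. To avoid representing algebraic numbers, the search problems are stated with a tolerance.

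**Problem 1** GLOBAL POOLING: Given an instance and a rational $\delta>0$, find a rational vector within distance $\delta$, in the maximum norm, of a global optimum.

**Problem 2** LOCAL POOLING: Given an instance and a rational $\delta>0$, find a rational vector within distance $\delta$, in the maximum norm, of a local optimum.

Hardness is called *strong* if it holds when the numerators and denominators of all input numbers, including $\delta$, are polynomially bounded.

To describe SLP, call a pool *mixing* if $|S_p|\ge2$. At any other pool, (3) fixes $w_p$, and this constant is substituted. Constraint (2) is then linear at terminals without a mixing neighbor. Let $\Omega$ be the polytope of all $z=(x,w)$ that satisfy these linear constraints, (3) and $x\in F(D,b)$. Write the remaining constraints as $G_j(z)\le0$, with two inequalities for each equation. For fixed $w$, each $G_j$ is linear and homogeneous in $x$. The linearization at $z\in\Omega$ is

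$$L(z)=\{z'\in\Omega:\ G_j(z)+\nabla G_j(z)^\top(z'-z)\le G_j(z)^+\text{ for all }j\}.$$

A point $z\in\Omega$ is an *$\varepsilon$-fixpoint* if $G_j(z)\le\varepsilon$ for all $j$, and no point of $L(z)$ is cheaper than $z$ by more than $\varepsilon$. A *fixpoint* is a $0$-fixpoint, that is, a feasible point that solves the LP which SLP sets up there. By LP duality, the fixpoints are exactly the KKT points of the P-formulation.

**Problem 3** APPROXIMATE FIXPOINT: Given an instance and a rational $\varepsilon\in(0,1)$ in binary, find an $\varepsilon$-fixpoint.

### 2.2 Preliminary results

A *link* from a source to a terminal is a pool adjacent to these two nodes only, with the capacity of the source. A terminal is *tolerant* if its bounds equal the largest qualities of the sources that can reach it. When a single number is given as a quality or a bound, it applies to every $k\in K$.

An *extended instance* $(I,\Phi)$ has the constraints of $I$ and the convex cost $c^\top x+\Phi(x)$, where

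$$\Phi(x)=\sum_{i=1}^m\varphi_i(x)^+$$

and each $\varphi_i$ is a rational affine function of the values $f_v(x)$, $v\in S\cup T$. Absolute values are allowed, since $|\varphi|=\varphi^++(-\varphi)^+$. Optima and $\varepsilon$-fixpoints are defined as before, using this cost. Additive constants in costs are ignored.

The next lemma turns an extended instance into an ordinary one. A chain of alternating sources and terminals is attached to each $v\in S\cup T$. When the chain is saturated, the value $f_v$ is repeated along it. The quality bound at the $i$th terminal then draws clean flow from a common source, in such a way that the total demand on that source measures $\varphi_i$.

**Lemma 1** *From $(I,\Phi)$, an instance $I'$ with the same set $K$ can be constructed in polynomial time by adding sources, terminals and links and changing the arc costs. There is a continuous map $\xi^*$ from $F(D,b)$ to flows on the new links such that:*

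*(a) The local (global) optima of $I'$ are exactly the flows $(x,\xi^*(x))$ where $x$ is a local (global) optimum of $(I,\Phi)$.*

*(b) If $(x,\xi,w)$ is an $\varepsilon$-fixpoint of $I'$, where $\varepsilon\ge0$, then $(x,w)$ is an $\varepsilon$-fixpoint of $(I,\Phi)$. If $(x,w)$ is a fixpoint of $(I,\Phi)$, then $(x,\xi^*(x),w)$ is a fixpoint of $I'$.*

*(c) If the data of $(I,\Phi)$ are polynomially bounded integers, then all numerators and denominators in $I'$ are polynomially bounded.*

*Proof* For a source $v$, let $\bar v=v$ and $y_v=y_v^*=f_v(x)$. For a terminal $v$, add a source $\bar v$ with capacity $b_v$ and quality vector $u_v$, and a link from $\bar v$ to $v$. Denote the flow on this link by $y_v$, and let $y_v^*=b_v-f_v(x)$. The link contributes nothing to (2).

Choose an integer $\Lambda>0$ such that

$$\varphi_i(x)/\Lambda=a_{i0}+\sum_{v\in S\cup T}a_{iv}y_v^*,\qquad\text{with }\sum_{i=1}^m|a_{iv}|\le\tfrac12\text{ for all }v.$$

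Choose an integer $U$ exceeding $|a_{i0}|+\sum_v|a_{iv}|b_v$ for all $i$, and put $B_i=\sum_va_{iv}^-b_v-a_{i0}$. For each $i$, add a source $\pi_i$ of quality $0$ and capacity $B_i+U>0$. Link it to a new tolerant terminal of capacity $U$, and denote the flow on this link by $\nu_i$.

Now fix $v\in S\cup T$. Put $R_0=1$, $R_i=R_{i-1}-a_{iv}$ and $\rho_i=\max\{R_{i-1},R_i\}$, so that $R_i\ge\frac12$. The chain of $v$ consists of:

- sources $s_0,\dots,s_m$, where $s_i$ has quality $1/R_i$ and capacity $R_ib_v$;
- a tolerant terminal $t_0$ of capacity $b_v$, with links from $\bar v$ and $s_0$, whose flows are denoted $g_0$ and $h_0$;
- for $i=1,\dots,m$, a terminal $t_i$ with bound $1/\rho_i$ and capacity $\rho_ib_v$, with links from $s_{i-1}$, $s_i$ and $\pi_i$, whose flows are denoted $R_{i-1}g_i$, $R_ih_i$ and $l_{iv}$.

The quality and capacity constraints at $t_i$, $i\geq1$, read

$$\rho_i(g_i+h_i)\le R_{i-1}g_i+R_ih_i+l_{iv}\le\rho_ib_v.\tag{4}$$

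They imply $g_i+h_i\le b_v$, and the left inequality is equivalent to $l_{iv}\ge a_{iv}^-g_i+a_{iv}^+h_i$.

Consider the sequence $f_v(x),y_v,g_0,h_0,\dots,g_m,h_m$, with the first term omitted if $v$ is a source. By (4) and the other capacities, any two consecutive terms sum to at most $b_v$. Let $\Delta_v\ge0$ be the total slack in these inequalities. It is an affine function of the flow. Adding the slacks with alternating signs gives $|h_i-y_v^*|\le\Delta_v$ and $|g_i-(b_v-y_v^*)|\le\Delta_v$. Consequently,

$$\sum_vl_{iv}\ge B_i+\varphi_i(x)/\Lambda-\sum_v|a_{iv}|\Delta_v .$$

Since $\nu_i\le U$ and $\nu_i+\sum_vl_{iv}\le B_i+U$, it follows that $U-\nu_i\ge\varphi_i(x)^+/\Lambda-\sum_v|a_{iv}|\Delta_v$.

Define the arc costs of $I'$ such that its cost is the left-hand side below. Summing the last inequality over $i$ gives

$$c^\top x+\Lambda\Big(\sum_v\Delta_v+\sum_i(U-\nu_i)\Big)\ \ge\ c^\top x+\Phi(x)+\frac\Lambda2\sum_v\Delta_v .$$

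Let $\xi^*(x)$ be given by $y_v=h_i=y_v^*$, $g_i=b_v-y_v^*$, $l_{iv}=a_{iv}^-g_i+a_{iv}^+h_i$ and $\nu_i=U-\varphi_i(x)^+/\Lambda$. This choice satisfies all new constraints and has cost $c^\top x+\Phi(x)$. It is the unique cheapest choice for the given $x$. Indeed, that cost requires all $\Delta_v=0$, after which (4) determines $l_{iv}$ and the cost determines $\nu_i$.

All constraints involving the new flows $\xi$ are linear, and $I'$ has the same functions $G_j$ as $I$. If $\xi\ne\xi^*(x)$, moving $\xi$ towards $\xi^*(x)$ is thus feasible and lowers the cost. Together with the continuity of $\xi^*$, this proves (a).

The linearization of $I'$ at $(x,\xi,w)$ consists of the triples $(x',\xi',w')$ that satisfy the new linear constraints and have $(x',w')\in L(x,w)$. Minimizing over $\xi'$ proves (b). Finally, (c) holds when $\Lambda$ and $U$ are chosen as small as possible. □

**Lemma 2** *Let $z=(x,w)$ be a feasible point of an extended instance, such that $z$ is a fixpoint or $x$ is a local optimum. If the line segment from $z$ to $z'$ consists of feasible points, then $z'$ is not cheaper than $z$.*

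*Proof* Otherwise, by convexity, all other points of the segment are cheaper than $z$, so $x$ is not a local optimum. Every $G_j$ that vanishes at $z$ has a non-positive derivative there along the segment. An initial part of the segment therefore lies in $L(z)$, so $z$ is not a fixpoint. □

Three small networks are used as components.

- A *free link* joins a source of capacity $1$ to a tolerant terminal of capacity $1$. Its flow is an arbitrary number in $[0,1]$.
- A *switch* is a pool of capacity $1$ with two sources and two terminals. The *clean* source has quality $0$ and the *contaminated* source has quality $1$. The *restrictive* terminal has bound $0$ and the tolerant one has bound $1$.
- A *multiplier* is a switch with a link from a third source, of quality $-1$, to the restrictive terminal.

In the last two, the sources have capacity $1$ and the terminals capacity $2$. Let $f$ be the flow through the pool, $d$ its contaminated inflow, $\theta$ its flow to the restrictive terminal, and $e$ the flow on the link, with $e=0$ in a switch. All four are linear in the flows through the sources and terminals. The feasible flows are described by

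$$0\le d,\theta\le f\le1,\qquad0\le e\le1,\qquad d\theta\le ef.\tag{5}$$

For $|K|=1$, the functions $G_j$ are $\pm(d-wf)$, $w\theta-e$ and $(w-1)(f-\theta)$. Their linearizations, evaluated at a primed point, are

$$\pm\big(d'-wf'-f(w'-w)\big),\qquad w\theta'+\theta(w'-w)-e',\qquad(w-1)(f'-\theta')+(f-\theta)(w'-w).\tag{6}$$

## 3 Instances in which all local optima are global

The transformation lets two copies of an instance share its capacities in the proportions $\lambda$ and $1-\lambda$. A cost $\eta\lambda(1-\lambda)$, which is strictly concave, ensures that one copy is empty at every local optimum. The empty copy can then start to run a global optimum at a small scale. This pays off unless the other copy is within $\eta$ of being optimal. An exact result is obtained by making $\eta$ smaller than any gap between locally optimal costs. Such an $\eta$ may be too small to write down, so the network computes it by repeated squaring.

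**Lemma 3** *For every instance $I$, a polynomially bounded integer $N\geq1$ can be computed in polynomial time such that the costs of two local optima are either equal or more than $2^{-2^N}$ apart.*

*Proof* Let $\langle I\rangle$ be the encoding length, and let $V$ be the set of costs of local optima. It is defined by a formula with one free variable and two quantifier blocks, $\exists(x,w,\sigma)\,\forall(x',w')$, where $\sigma$ is the radius of the neighborhood. The formula has polynomial size and degree two. For a fixed number of blocks, quantifier elimination [4, Chap. 14] gives an equivalent Boolean combination of sign conditions on non-zero integer polynomials, whose degrees and coefficient bit lengths are at most $2^{\mathrm{poly}(\langle I\rangle)}$.

Each element of $V$ is the least cost of a feasible flow in some ball with rational center and radius. Hence $V$ is countable. Every element of $V$ is therefore a root of one of the polynomials, since otherwise an interval around it would lie in $V$. Any two elements are thus roots of a product of two of the polynomials.

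Distinct roots of a non-zero integer polynomial of degree $n$ and coefficient bit length $B$ are at least $2^{-\mathrm{poly}(n,B)}$ apart [4, Chap. 10]. So $N$ can be taken to be a fixed polynomial in $\langle I\rangle$. □

The *split copy* of $I$ is obtained by giving each arc $(s,p)$ a source of its own, with the quality and capacity of $s$. Its flows are identified with vectors in $\mathbb R^A$. For every node $v$ of $I$, including the pools, $f_v(x)$ is linear in the flows through the sources and terminals of the split copy. Put

$$\gamma(x)=\max_{v\in S\cup P\cup T}f_v(x)/b_v .$$

Then $|c^\top x|\le C\gamma(x)$, and every feasible flow of $I$ is feasible in the split copy. Conversely, let $x$ be feasible in the split copy. Then so is $\tau x$ for $\tau\in[0,1]$. Moreover, $x/\lambda$ is feasible in $I$ whenever $\lambda>0$ and $\gamma(x)\le\lambda$.

Let $N$ be as in Lemma 3, and put $\eta=2^{-2^N}$. The extended instance $J$ is the disjoint union of two split copies with flows $x^1$ and $x^2$, a free link with flow $\lambda$, and $N+2$ multipliers. Multiplier $j$ has the variables $f_j,d_j,\theta_j,e_j$, and is assigned two *inputs* in $[0,1]$:

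$$(\alpha_j,\beta_j)=\begin{cases}(\frac12,\frac12)&j=1,\\(e_{j-1},e_{j-1})&2\le j\le N,\\(\lambda,1-\lambda)&j=N+1,\\(e_N,e_{N+1})&j=N+2.\end{cases}$$

Its *error* is

$$E_j=|\theta_j-\alpha_j|+|d_j-\beta_j|+(1-f_j).\tag{7}$$

With $\lambda_1=\lambda$ and $\lambda_2=1-\lambda$, the cost of $J$ is

$$\sum_{i=1}^2\Big(c^\top x^i+(C+1)\sum_{v\in S\cup P\cup T}\big(f_v(x^i)/b_v-\lambda_i\big)^+\Big)+e_N+e_{N+2}+\sum_{j=1}^{N+2}4^{N+3-j}E_j .\tag{8}$$

**Lemma 4** *At every local optimum of $J$, $E_j=0$ and $e_j=\alpha_j\beta_j$ for all $j$.*

*Proof* Consider the function $d\theta/f$, with value $0$ at $f=0$, on the convex set $0\le d,\theta\le f\le1$. It is continuous and at most $1$, and its partial derivatives lie in $[-1,1]$.

Assume $E_j>0$. Move $(f_j,d_j,\theta_j)$ a fraction $\tau$ of the way to $(1,\beta_j,\alpha_j)$. This lowers $E_j$ by $\tau E_j$, and (5) can be maintained by raising $e_j$ by at most $\tau E_j$. The variable $e_j$ has a direct cost of at most $1$. It occurs at most twice as an input, and only in later multipliers. The change in (8) is therefore at most

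$$\tau E_j\big(-4^{N+3-j}+1+2\cdot4^{N+2-j}\big)<0,$$

which contradicts local optimality. Hence all errors vanish, and (5) gives $r_j:=e_j-\alpha_j\beta_j\ge0$.

Next, replace every $r_j$ by $(1-\tau)r_j$, and recompute the multipliers in order, keeping the errors zero. This move is continuous in $\tau$. By induction, no $e_j$ increases, so the move is feasible, and $e_N\ge\eta>0$ throughout. If $r_j>0$ for some $j\le N$, then $e_N$ strictly decreases. If $r_{N+1}>0$ or $r_{N+2}>0$, then $e_{N+2}$ strictly decreases. Both cases contradict local optimality, so all $r_j=0$. □

**Theorem 1** *From any instance $I$, an instance $I'$ with the same quality parameters can be constructed in polynomial time, such that every local optimum of $I'$ is a global optimum. The flows of $I'$ have two subvectors $x^1,x^2\in\mathbb R^A$ such that $x^1+x^2$ maps the global optima of $I'$ onto those of $I$.*

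*Proof* By Lemma 1(a), it suffices to prove the claims for $J$. The state of the multipliers described in Lemma 4 is a continuous function of $\lambda$, and it contributes $\eta+\eta\lambda(1-\lambda)$ to (8). Consider a local optimum of $J$. In all moves below, the multipliers are kept in that state.

First, $\gamma(x^i)\le\lambda_i$ for $i=1,2$. Otherwise, multiply $x^i$ by $1-\tau$ for a small $\tau>0$. The penalty of a node attaining $\gamma(x^i)$ falls by $(C+1)\tau\gamma(x^i)$, and no penalty rises. Since $c^\top x^i$ rises by at most $C\tau\gamma(x^i)$, the cost falls.

Second, $\lambda\in\{0,1\}$. Otherwise, $\bar x^i=x^i/\lambda_i$ is feasible in $I$ for $i=1,2$. For every $\lambda'\in[0,1]$, the triple $(\lambda'\bar x^1,(1-\lambda')\bar x^2,\lambda')$ is then feasible in $J$, with cost

$$\lambda'c^\top\bar x^1+(1-\lambda')c^\top\bar x^2+\eta+\eta\lambda'(1-\lambda').$$

This function is strictly concave, and has no local minimum in $(0,1)$.

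By symmetry, assume $\lambda=1$, so that $x^2=0$. Then $x^1$ is a local optimum of $I$. Let $x^*$ be a global optimum of $I$. The triple $((1-\tau)x^1,\tau x^*,1-\tau)$ is feasible in $J$, and moving to it changes the cost by

$$\tau\big(c^\top x^*-c^\top x^1+\eta(1-\tau)\big).$$

This must be non-negative for small $\tau>0$, so $c^\top x^1-c^\top x^*\le\eta$. Lemma 3 now gives $c^\top x^1=c^\top x^*$.

Thus every local optimum of $J$ has cost $c^\top x^*+\eta$, and $x^1+x^2$ is optimal in $I$. A global optimum of $J$ exists and is a local one, so this cost is the minimum. Finally, every global optimum $x^*$ of $I$ is the image of $(x^*,0,1)$, which attains the minimum. □

**Corollary 1** *For every fixed value of $|K|\ge1$, and also for unrestricted $|K|$, LOCAL POOLING and GLOBAL POOLING reduce to each other in polynomial time.*

*Proof* Global optima are local optima. Conversely, a vector within $\delta/2$ of a local optimum of $I'$ is mapped to a vector within $\delta$ of a global optimum of $I$. □

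The transformation adds pools and uses costs of exponential magnitude. Bounds on the number of pools, and hardness in the strong sense, therefore need separate proofs.

## 4 Networks with one or two pools

With one pool, global optimization is strongly NP-hard [2]. The next theorem shows that local optimization is easier in this case, unless NP = coNP. The class PLS contains the search problems in which solutions of polynomial size can be recognized, initialized, evaluated, and either improved or declared locally optimal, all in polynomial time. No such problem is NP-hard unless NP = coNP [17].

**Theorem 2** *If $|P|=1$, local optimality of a rational flow can be tested in polynomial time, and finding a local optimum is in PLS.*

*Proof* Let $P=\{p\}$. As in [13, Theorem 2], the set of feasible flows is the union over $W\subseteq T$ of the polytopes

$$Q(W)=\Big\{x\in F(D,b):\ x_{pt}=0\ (t\notin W),\ \ \sum_{s\in S_p}(q_s^k-u_t^k)x_{sp}\le0\ (t\in W,\ k\in K)\Big\}.$$

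Let $x$ be feasible, and let $W_x$ be the set of terminals receiving flow. The claim is that $x$ is a local optimum if and only if it is optimal in $Q(W_x)$ and in every $Q(W_x\cup\{t\})$ that contains it. Necessity follows from convexity.

Assume that $x$ is not a local optimum. The polytopes are closed and finitely many, so some $Q(W)$ contains $x$ and cheaper flows $x'$ arbitrarily near $x$. Then $W\supseteq W_x$. If $W=W_x$, the test fails as required. Otherwise, choose $t\in W\setminus W_x$ with the smallest $c_{pt}$, and redirect to $t$ all flow that $x'$ sends to $W\setminus W_x$. For $x'$ near $x$, this respects the capacity of $t$. The resulting flow is cheaper than $x$, and both lie in $Q(W_x\cup\{t\})$. This proves the claim.

The test requires at most $|T|+1$ LPs. When it fails, it returns a cheaper vertex of some $Q(W)$, which has polynomial size. Starting from the zero flow, this is a local search of the required kind. □

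**Problem 4** INDEPENDENT SET: Given a graph on a set $V$ of $n$ vertices and an integer $r\in\{1,\dots,n\}$, are there $r$ pairwise non-adjacent vertices?

Problem 4 is NP-complete [10]. In the reduction, the first pool can serve only an independent set of terminals. Its flow must be accompanied by an additive from the second pool. As that pool sends the same blend to all terminals, the required concentration of additive depends only on the largest flow from the first pool. Whether the first pool is worth opening, even at a very small scale, thus depends on how many terminals it can serve.

**Theorem 3** *LOCAL POOLING with $|P|=2$ is strongly NP-hard.*

*Proof* Pool $p_1$ has a source $s_v$ for each $v\in V$. Pool $p_2$ has a base source and an additive source $s_+$. For each $v\in V$, both pools have an arc to a terminal $t_v$ of capacity $1$. All other capacities are $n$. Arcs leaving $p_1$ cost $-3$, and arcs leaving $p_2$ cost $-2$. The arc leaving $s_+$ costs $\kappa=(r-\frac12)/n\in(0,1)$, and the other arcs cost $0$.

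Let $m(s)$ be the amount of material from source $s$ that reaches $t_v$. Any homogeneous linear inequality in these amounts can be imposed through a quality parameter of its own, with bound $0$ at $t_v$ and a redundant bound elsewhere. Impose at $t_v$:

$$m(s_{v'})\le0\ \ (v'\text{ adjacent to }v),\qquad\sum_{v'\in V}m(s_{v'})\le n\,m(s_v),\qquad\sum_{v'\in V}m(s_{v'})\le m(s_+).$$

Let $a_v$ be the flow from $p_1$ to $t_v$. By the first two conditions, $a_v>0$ requires that $p_1$ contains material from $s_v$ and none from the sources of adjacent vertices. The support of $a$ is therefore independent. Conversely, a uniform blend over an independent set satisfies these two conditions at all terminals of that set.

Consider a local optimum. All terminals are full. Otherwise, more flow could be sent through $p_2$ at a profit, using its current blend, or base material if it is empty. Let $\omega\le1$ be the share of additive in $p_2$. The third condition reads $a_v\le\omega(1-a_v)$, so $\mu:=\max_va_v\le\frac12$. As the additive is costly, $\omega=\mu/(1-\mu)$. If $0<a_v<\mu$, flow from $p_2$ to $t_v$ could profitably be replaced by flow from $p_1$. Hence all positive $a_v$ equal $\mu$.

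For a fixed admissible blend in $p_1$ and a fixed support of size $\beta$, flows of this form are feasible for all $\mu\in[0,\frac12]$. Their cost is

$$H(\mu)=-2n-\beta\mu+\kappa\,\frac{\mu(n-\beta\mu)}{1-\mu},\qquad\text{with}\quad H'(\mu)=\kappa\Big(\beta+\frac{n-\beta}{(1-\mu)^2}\Big)-\beta .$$

Since $\kappa n=r-\frac12$ and $\beta\le n$,

$$r-\tfrac12-\beta\ \le\ H'(\mu)\ \le\ \frac{r-\frac12}{(1-\mu)^2}-\beta .\tag{9}$$

Assume that the local optimum has $\mu>0$. Then $H'(\mu)\le0$, so (9) gives $\beta\ge r$. If $\mu<\frac12$, then also $H'(\mu)\ge0$, and (9) gives $(1-\mu)^2\le1-\frac1{2r}$. Whether or not $\mu<\frac12$, it follows that $\mu\ge\frac1{4n}$.

In a no-instance, every local optimum therefore has $\mu=0$. In a yes-instance, $\mu=0$ is not locally optimal, since $\beta=r$ gives $H'(0)=-\frac12$. Solving LOCAL POOLING with $\delta=\frac1{10n}$ thus decides Problem 4. All numerators and denominators are $O(n)$. □

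## 5 Instances with a single quality parameter

If each pool has only one source or only one terminal, the pooling problem is an LP [13, Proposition 3]. The hard instances in this section are just beyond that case: they have $|K|=1$, and all pools have in- and out-degree at most two.

Each mixing pool in these instances has source qualities $0$ and $1$, so $w_p$ is the proportion of its flow that comes from the contaminated source. The statements about fixpoints in Sect. 5.1 therefore also hold for the formulation in source proportions [13, Problem 2 with $P_S=P$].

### 5.1 Local optima and exact fixpoints

**Problem 5** SATISFIABILITY: Given Boolean variables $X_1,\dots,X_n$ and a set of non-empty disjunctive clauses, is there a truth assignment satisfying all clauses?

Problem 5 is NP-complete [10]. Assume without loss of generality that the clauses $X_i\vee\neg X_i$ are present. Take one switch for each variable, and one free link with flow $\lambda$. By (5), at most one of $d_i$ and $\theta_i$ is positive in a feasible flow. They represent $X_i$ and $\neg X_i$, respectively. For a clause $\Gamma$, let $\ell_\Gamma$ be the sum of the flows representing its literals. The extended instance has the cost

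$$\sum_{i=1}^n\big(2(1-f_i)+d_i+\theta_i\big)-(2n+1)\lambda+(2n+2)\sum_\Gamma(\lambda-\ell_\Gamma)^+.\tag{10}$$

The *idle point* $z^{\mathrm{idle}}$ has $f_i=1$ and $d_i=\theta_i=w_i=\lambda=0$, and costs $0$. For a satisfying assignment $a\in\{0,1\}^n$, the point $z^a$ has $f_i=\lambda=1$, $d_i=w_i=a_i$ and $\theta_i=1-a_i$, and costs $-(n+1)$. All these points are feasible.

**Lemma 5** *The fixpoints are exactly the points $z^a$. If the clauses are satisfiable, the local optima are exactly the flows of these points. Otherwise, the flow of $z^{\mathrm{idle}}$ is the only local optimum.*

*Proof* For each $i$, we have $d_i+\theta_i+(2n+2)(\lambda-d_i-\theta_i)^+\ge\lambda$, with equality only if $d_i+\theta_i=\lambda$. Hence (10) is at least $-(n+1)$ on all of $\Omega$. Equality requires $\lambda=1$ and $d_i+\theta_i=1$ for all $i$. In particular, every $z^a$ is a fixpoint and gives a global optimum.

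Let $z=(x,w)$ be a feasible point such that $z$ is a fixpoint or $x$ is a local optimum. We first show that $f_i=1$ for all $i$.

If $f_i=0$, send $\sigma$ units of quality $w_i$ through the pool to its tolerant terminal. This follows a feasible segment and saves at least $\sigma$, contradicting Lemma 2.

If $0<f_i<1$, send a small amount $\sigma$ of clean flow through the pool to the tolerant terminal. The new flow is feasible and saves $2\sigma$. By (6), it forms a point of $L(z)$ together with $w_i'=w_i(1-\sigma/f_i)$. This is again a contradiction.

Thus $f_i=1$ and $w_i=d_i$. Moreover, $\lambda\le\ell_\Gamma$ for all clauses, since otherwise a small decrease of $\lambda$ lowers (10).

If $\lambda=0$, the cost is $\sum_i(d_i+\theta_i)$. The segment to $z^{\mathrm{idle}}$ is feasible, so Lemma 2 gives $z=z^{\mathrm{idle}}$.

If $\lambda>0$, exactly one of $d_i$ and $\theta_i$ is positive for each $i$. This defines an assignment $a$, which satisfies every clause because $\ell_\Gamma>0$. The segment to $z^a$ is feasible, so $z$ costs at most $-(n+1)$ by Lemma 2. The equality conditions above give $z=z^a$.

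It remains to examine $z^{\mathrm{idle}}$. Take $f_i'=1$ and $d_i'=\theta_i'=w_i'=\lambda'=\frac12$. All expressions (6) vanish, so this point lies in $L(z^{\mathrm{idle}})$. Its cost is $-\frac12$, and hence $z^{\mathrm{idle}}$ is never a fixpoint.

If some $z^a$ exists, the segment from $z^{\mathrm{idle}}$ to $z^a$ is feasible, so the idle flow is not a local optimum. If none exists, the idle flow is the only remaining candidate, and must be the global optimum. □

**Theorem 4** *The following holds for instances with $|K|=1$ and $\max\{|S_p|,|T_p|\}\le2$ for all $p\in P$, even under the promise that all local optima are global.*

*(a) LOCAL POOLING is strongly NP-hard, already for $\delta=\frac13$.*

*(b) Deciding whether a given feasible flow is a local optimum is strongly coNP-hard.*

*(c) There are instances whose P-formulation (1)–(3) has no fixpoint, and thus no KKT point. Deciding whether one exists is strongly NP-hard.*

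*Proof* Apply Lemma 1 to the extended instance above, whose data are integers of magnitude $O(n)$. By Lemma 5, all local optima are global. They have $\lambda=1$ if the clauses are satisfiable, and $\lambda=0$ otherwise, which proves (a). The idle flow, extended by $\xi^*$, is a local optimum if and only if the clauses are unsatisfiable, which proves (b). A fixpoint exists if and only if they are satisfiable, which proves (c). □

### 5.2 Approximate fixpoints

Numerical solvers stop when their optimality conditions hold up to a tolerance. The next theorem shows that approximate fixpoints always exist, and determines the complexity of finding one.

A point $y$ of a polytope $Y$ is *$\delta$-stationary* for a function $\Psi$ if $\nabla\Psi(y)^\top(y'-y)\ge-\delta$ for all $y'\in Y$. Two results of Fearnley, Goldberg, Hollender and Savani are used, both with $\delta>0$ given in binary.

**(F1)** [8] Let $Y$ be a non-empty polytope given by rational inequalities. Let $\Psi$ and $\nabla\Psi$ be given by circuits over $+,-,\times,\max$ with a bounded number of multiplications on each path, together with a Lipschitz constant for both on $Y$. Then finding a $\delta$-stationary point is in CLS.

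**(F2)** [9] Finding a $\delta$-stationary point of a rational quadratic polynomial on $[0,1]^n$ is CLS-hard.

Both are stated in [8,9] for approximate KKT points, and the translation is as follows. A KKT point with tolerance $\delta/B$, where $B$ bounds the diameter of $Y$, is $\delta$-stationary. Conversely, let $y\in[0,1]^n$ be $\sigma^2$-stationary for a quadratic $\Psi$, with $0<\sigma<\frac12$. Then $\partial_i\Psi(y)\le\sigma$ if $y_i\ge\sigma$, and $\partial_i\Psi(y)\ge-\sigma$ if $y_i\le1-\sigma$. Rounding the coordinates within $\sigma$ of a bound gives a KKT point with tolerance $(1+M)\sigma$, where $M$ is the largest absolute row sum of the Hessian.

**Theorem 5** *APPROXIMATE FIXPOINT is CLS-complete. It remains so if $|K|=1$ and $\max\{|S_p|,|T_p|\}\le2$ for all $p\in P$.*

*Proof* Membership: Apply (F1) on $\Omega$ to

$$\Psi(z)=c^\top x+\rho\sum_j\big(G_j(z)^+\big)^2,\qquad\rho=(C+1)/\varepsilon^2.$$

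The $G_j$ are quadratic and $\Omega$ is bounded, so the required circuits and Lipschitz constant can be computed in polynomial time. Let $z=(x,w)$ be $\varepsilon$-stationary. Since $(0,w)\in\Omega$ and each $G_j$ is linear and homogeneous in $x$,

$$c^\top x+2\rho\sum_j\big(G_j(z)^+\big)^2=\nabla\Psi(z)^\top(x,0)\le\varepsilon .$$

As $c^\top x\ge-C$, this gives $G_j(z)\le\varepsilon$ for all $j$. For $z'\in L(z)$, we have $\nabla G_j(z)^\top(z'-z)\le0$ whenever $G_j(z)>0$. Therefore $c^\top(x'-x)\ge\nabla\Psi(z)^\top(z'-z)\ge-\varepsilon$, and $z$ is an $\varepsilon$-fixpoint.

Hardness: Up to a constant, any quadratic polynomial on $[0,1]^n$ can be written as

$$\psi(y)=a^\top y+\sum_j\kappa_j\,\alpha_j(y)\beta_j(y),$$

where $\kappa_j>0$ and $\alpha_j,\beta_j$ are affine with values in $[\frac13,\frac23]$. For a monomial $y_iy_{i'}$ with a positive coefficient, use the factors $(1+y_i)/3$ and $(1+y_{i'})/3$. For a negative coefficient, use $(1+y_i)/3$ and $(2-y_{i'})/3$.

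Take a free link for each $y_i$ and a multiplier for each $j$. With $E_j$ as in (7), let the cost be

$$a^\top y+\sum_j\big(\kappa_je_j+(4\kappa_j+1)E_j\big).\tag{11}$$

By Lemma 1(b), it suffices to recover a $\delta$-stationary point of $\psi$ from an $\varepsilon$-fixpoint $z$ of this extended instance, for a suitable $\varepsilon<\frac1{12}$. The index $j$ is omitted when one multiplier is discussed.

First, every multiplier has $f\ge\frac14$. Otherwise, raise $f$ by $\frac1{12}$ and $d$ by $\frac w{12}$. By (6), the new point is in $L(z)$. As $d$ stays below $\frac13\le\beta$, the error falls by at least $\frac1{12}$. The cost then falls by more than $\varepsilon$, a contradiction.

Now let $y^*\in[0,1]^n$ be arbitrary. Write $\alpha,\beta$ for the inputs at $y$, and $\alpha^*,\beta^*$ for those at $y^*$. Let $r=d-wf$, so that $|r|\le\varepsilon$. Put $\tau=\frac18$ and $y'=y+\tau(y^*-y)$, and define in every multiplier

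$$(f',d',\theta')=(1-\tau)(f,d,\theta)+\tau(1,\beta^*,\alpha^*),$$

$$w'=w+\frac\tau f(\beta^*-r-w),\qquad e'=w\theta'+\theta(w'-w).$$

We check that this point lies in $L(z)$. Since $\tau/f\le\frac12$ and $\beta^*-r\in[0,1]$,

$$-\frac w2\le w'-w\le\frac{1-w}2 .$$

Hence $w'\in[0,1]$ and $e'\ge\frac78w\theta-\frac12w\theta\ge0$. Also $e'=w'\theta+w(\theta'-\theta)\le\max\{\theta,\theta'\}\le1$. The first expression in (6) equals $\pm r$, its value at $z$, and the second is $0$. The third is non-positive, because $f'-\theta'\ge\frac78(f-\theta)$ and $w'-w\le\frac{1-w}2$.

Next, the change in cost is estimated. The inputs are affine, so the new error is $(1-\tau)E$. From $e\ge w\theta-\varepsilon$,

$$e'-e\le\tau\Big(w(\alpha^*-\theta)+\frac\theta f(\beta^*-r-w)\Big)+\varepsilon .$$

Using $r+w=d+w(1-f)$ and $\theta\le f$, we get

$$|\theta-\alpha|\le E,\qquad\Big|\frac\theta f-\alpha\Big|\le E,\qquad|r+w-\beta|\le E,\qquad|w-\beta|\le E+\varepsilon .$$

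Since $w$ and $\theta/f$ lie in $[0,1]$, it follows that

$$e'-e\le\tau\big(\beta(\alpha^*-\alpha)+\alpha(\beta^*-\beta)+4E\big)+2\varepsilon .$$

In (11), the term $4\tau\kappa_jE_j$ is outweighed by the decrease of $(4\kappa_j+1)E_j$. The total change in cost is therefore at most

$$\tau\,\nabla\psi(y)^\top(y^*-y)+2\varepsilon\sum_j\kappa_j .$$

It is at least $-\varepsilon$, because $z$ is an $\varepsilon$-fixpoint. As $y^*$ was arbitrary, $y$ is $\delta$-stationary whenever $8\varepsilon(1+2\sum_j\kappa_j)\le\delta$. The proof is completed by (F2). □

## 6 Conclusions and open questions

Poor local optima are not needed for the pooling problem to be hard. They can be removed from any instance in polynomial time, without adding a quality parameter, and locating a local optimum is then as difficult as solving the original instance. Unless P = NP, no polynomial-time method can guarantee a point near a local optimum, either with one quality parameter or with two pools. Approximate fixpoints of SLP always exist, but they can be computed in time polynomial in the input size and $\log(1/\varepsilon)$ only if every problem in PPAD ∩ PLS is polynomially solvable.

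The borderline for local optimization differs from the global one drawn in [13], as Theorems 2 and 3 show, and parts of it remain unknown. Is the single-pool case PLS-complete, or solvable in polynomial time? Does Theorem 4 persist when the network has only two sources, or only two terminals?

Finally, the reductions behind Theorems 1, 3 and 4 rely on degenerate flows, with empty pools or with both flows of a switch equal to zero. It would be useful to know whether a local optimum can be found efficiently after a small random perturbation of the data.
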